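# A Short Proof of the Regret Bound for Efficient Policy Space Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient Policy Space Response Oracles (EPSRO) learns a meta-strategy over a growing set of policies. Its main theorem bounds the regret by $\sqrt{(T/2)\log[k(k+1)/2]}$, where $T$ is the number of rounds and $k$ is the final number of policies. The theorem has two defects: (1) its *comparator* is ambiguous, and no algorithm meets the bound if policies are credited for rounds before they were added; (2) its *warm start* can cause linear regret over many epochs. We repair both and prove the sharper bound $\sqrt{(T/2)\log(2k-1)}$, without advance knowledge of $k$. The proof is a single self-contained induction: a sum of weights stays at most one, because a slight increase of the learning rate makes room for each new policy. For one epoch, we also prove the printed bound with the original warm start, provided its entropy coefficient is not too small. The stated convergence rate follows.

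## 1 Introduction

Policy Space Response Oracles [2] approach a large zero-sum game through a small policy set that is enlarged once per epoch. In the variant EPSRO of Zhou et al. [1], the mixture over this set is learned by Multiplicative Weights Update (MWU) [4] and warm-started after each enlargement. Their main result [1, Theorem 3.9] reads

$$
\frac1T\left(\sum_{t=1}^T\langle\sigma_t,l_t\rangle-\min_{\sigma\in\Delta(\Pi^r_t)}\sum_{t=1}^T\langle\sigma,l_t\rangle\right)\le\sqrt{\frac{\log[k(k+1)/2]}{2T}}.\tag{1}
$$

The argument in [1] adds up one MWU bound per epoch, and two of its steps fail. The **summation step** uses $\sum_{i\le k}\sqrt{\log i}\le\sqrt{\log[k(k+1)/2]}$, whose sides are about $1.88$ and $1.34$ at $k=3$. The **comparison step** assumes that the best policies available in the successive epochs lose no more in total than the best policy of the final set. A strong late arrival violates this.

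The statement needs repair as well. The index $t$ under the minimum in (1) is unbound. If one uses the final set and its true losses in all rounds, as the proof in [1] does, then **(1) is false for every algorithm**. With the warm start of [1], it fails even against a policy present from the first round. We therefore cannot prove the literal statement. We prove it with each policy compared over the rounds in which it exists, and with a simpler warm start.

The key idea is to let the learning rate *grow* with the policy set. Each newcomer starts with zero regret, as in the specialist framework [5–7]. Raising the rate then shrinks the old weights by at least the weight of the newcomer. This removes the need for a decomposition into epochs, a guess of $k$, or a parameter-free potential.

In this paper, we use that idea to prove (1) with $2k-1$ in place of $k(k+1)/2$, for arbitrary losses and arrival times (Theorem 3.2). We then treat a single epoch of the unmodified method (Proposition 3.3), and recover the convergence and monotonicity theorems of [1]. Section 4 shows why the repairs are needed. The proofs rely on no lemma of [1] and on no existing regret bound.

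## 2 Preliminaries

**Unrestricted-restricted Games.** Write $\Delta(S)$ for the set of distributions on a finite set $S$. In an unrestricted-restricted (URR) game, the row player mixes over a full policy set $\Pi$ of size $N$, and the column player over a restricted set $\Pi^r$ of size $k$. The column player pays $u(\pi,\sigma)=\pi^\top U\sigma$, where $U\in[0,1]^{N\times k}$. A pair is an $\epsilon$-Nash equilibrium if neither player can gain more than $\epsilon$ by deviating within its own set.

**Learning on a Growing Set.** A budget of $T$ rounds is given. In round $t$, the learner sees the current set $\Pi^r_t=\{1,\dots,k_t\}$, plays $\sigma_t\in\Delta(\Pi^r_t)$, and observes $l_t\in[0,1]^{k_t}$. An adaptive adversary chooses the losses and the sizes $1\le k_1\le\dots\le k_T=k$. An epoch is a maximal run of rounds with the same set, and $\Pi^r=\Pi^r_T$.

Within an epoch, MWU with rate $\eta$ sets $\sigma_{t+1}(j)\propto\sigma_t(j)e^{-\eta l_t(j)}$. Exact losses in $[0,1]$ and a rate tuned to the horizon are also the hypotheses of the MWU bound invoked in [1]. Logarithms are natural.

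**The Warm Start of EPSRO.** After an enlargement, [1, Algorithm 6] restarts MWU from a minimizer of

$$
\big|\langle\sigma,\bar l\rangle-v\big|-\lambda H(\sigma)\tag{2}
$$

over the enlarged simplex. Here $H$ is the entropy and $\lambda>0$. The vector $\bar l$ lists the average loss of each policy, including the newcomer, against the opponent of the last epoch. The number $v$ is the loss of that epoch's average meta-strategy under $\bar l$.

## 3 EPSRO: A Simpler Analysis

We first fix the comparator in (1), then bound the regret, and finally return to URR games.

### 3.1 Modeling Regret on a Growing Set

**Definition 3.1.** The regret against policy $j$ is

$$
R_j=\sum_{t\,:\,j\in\Pi^r_t}\big(\langle\sigma_t,l_t\rangle-l_t(j)\big).
$$

This gives a precise meaning to the subscript $t$ in (1). Let a comparator $\sigma\in\Delta(\Pi^r)$ follow the learner whenever it draws a policy that has not yet arrived, so that its play in round $t$ lies in $\Delta(\Pi^r_t)$. Its loss is $\langle\sigma,\tilde l_t\rangle$, where $\tilde l_t(j)=l_t(j)$ for $j\le k_t$ and $\tilde l_t(j)=\langle\sigma_t,l_t\rangle$ otherwise. By linearity,

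$$
\sum_{t=1}^T\langle\sigma_t,l_t\rangle-\min_{\sigma\in\Delta(\Pi^r)}\sum_{t=1}^T\langle\sigma,\tilde l_t\rangle=\max_{j\le k}R_j.\tag{3}
$$

For comparators that are available in every round, this is the ordinary notion of regret.

### 3.2 Bounding the Regret

**Warm-Start Learning.** We keep the Boltzmann meta-strategy of EPSRO and its MWU update within epochs. In place of solving (2), old policies keep their regrets and a new policy starts at zero.

> **Algorithm 1: Meta-Strategy Learning**
>
> **Input:** the budget $T$. Put $\eta_n=\sqrt{8\log(2n-1)/T}$.
>
> For $t=1,\dots,T$:
> 1. Set $R_j=0$ for each newly added policy $j$.
> 2. Play $\sigma_t(j)\propto\exp(\eta_{k_t}R_j)$ on $\Pi^r_t$.
> 3. Add $\langle\sigma_t,l_t\rangle-l_t(j)$ to $R_j$ for each $j\in\Pi^r_t$.

**Theorem 3.2 (Regret Bound).** *For all losses and arrival times, Algorithm 1 satisfies*

$$
\frac1T\left(\sum_{t=1}^T\langle\sigma_t,l_t\rangle-\min_{\sigma\in\Delta(\Pi^r)}\sum_{t=1}^T\langle\sigma,\tilde l_t\rangle\right)\le\sqrt{\frac{\log(2k-1)}{2T}}\le\sqrt{\frac{\log[k(k+1)/2]}{2T}}.
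$$

*(See Appendix A.1.)*

Theorem 3.2 shows that not knowing $k$ costs very little. Even for a fixed and known set, the rate $\sqrt{\log k/(2T)}$ is asymptotically optimal [12, Theorem 3.7].

The restatement of (1) in [1, Theorem B.8] names the subroutine that runs a single epoch. On that reading, neither the comparator nor the warm start has to change.

**Proposition 3.3 (One Epoch with the Original Warm Start).** *Fix $k\ge2$ policies and put $M=k(k+1)/2$. Let $\sigma_1$ minimize (2), where $\bar l\in[0,1]^k$ and $\lambda\ge1/\log(1+k/2)$. Then $T$ rounds of MWU from $\sigma_1$ with rate $\eta=\sqrt{8\log M/T}$ satisfy (1). (See Appendix A.2.)*

The choice $\lambda=1/\log2$ works for every $k$. Some lower bound on $\lambda$ is necessary (Section 4.2).

### 3.3 Solving URR Games

As in [1], we model the learning of the best response by MWU too. The row player runs Algorithm 1 with all $N$ policies present from the start and losses $1-u(\cdot,\sigma_t)$. The column player runs it with losses $u(\pi_t,\cdot)$. Let $\bar\pi$ and $\bar\sigma$ be their average strategies over the $T$ rounds.

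**Theorem 3.4 (Convergence Rate).** *Suppose that all $k$ restricted policies are present from round $s+1$ on. Then $(\bar\pi,\bar\sigma)$ is an $\epsilon_T$-Nash equilibrium of the URR game $(\Pi,\Pi^r)$, where*

$$
\epsilon_T=\sqrt{\frac{\log(2k-1)}{2T}}+\sqrt{\frac{\log(2N-1)}{2T}}+\frac sT .
$$

*(See Appendix A.3.)*

Theorem 3.10 of [1] concerns one fixed URR game, which is the case $s=0$. Algorithm 1 is then plain MWU from a uniform start, and the rate above is at least as good as the one stated there.

For completeness, we include the monotonicity theorem [1, Theorem 3.3], which holds as stated.

**Proposition 3.5 (Monotonic Expansion).** *Let $(\pi^e,\sigma^e)$ and $(\pi^{e+1},\sigma^{e+1})$ be Nash equilibria of the URR games with restricted sets $\Pi^{r,e}\subseteq\Pi^{r,e+1}$. Then $u(\pi^e,\sigma^{e+1})\le u(\pi^e,\sigma^e)$. If the inequality is strict, then $\sigma^{e+1}$ uses a policy outside $\Pi^{r,e}$. (See Appendix A.4.)*

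## 4 Counterexamples

We now test (1) without the repairs. The total regret that (1) allows is at most $\sqrt{T\log k}$, since $k(k+1)/2\le k^2$.

### 4.1 Stronger Comparators

**The final set over all rounds.** Let $T\ge4$ be even. Policy 1 always loses $1$. Policy 2 always loses $0$, so it is the exact best response, and it is added after round $T/2$. Every learner must play policy 1 until then. Its regret against the true losses of policy 2 is thus at least $T/2>\sqrt{T\log2}$.

**The best available policy in each epoch.** Let $k_t=t$. In each round, give loss $0$ to a policy of least probability under $\sigma_t$, and loss $1$ to the others. Every learner loses at least $1-1/t$ in round $t$, while the comparator loses nothing. The regret is at least $(T-1)/2$, which exceeds $\sqrt{T\log T}$ for large $T$.

### 4.2 The Original Warm Start

**Many epochs.** Take an even number $k$ of epochs of any fixed length $m$, with $e$ policies in epoch $e$. In odd epochs, every policy of the game has loss $0$. In even epochs, policy 1 has loss $0$ and all others have loss $1$.

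After an odd epoch, $\bar l=0$ and $v=0$, so the minimizer of (2) is uniform. The first round of each even epoch therefore costs at least $1/2$. The regret against policy 1, which is always present, is at least $k/4=T/(4m)$. For large $k$ this exceeds $\sqrt{mk\log k}$, whatever $\lambda$ and the learning rates are.

**One epoch with small $\lambda$.** Let $k=2$, $T=1$, $\bar l=(0,1)$, $v=0$ and $\lambda\le1/\log3$. The minimizer of (2) has $\sigma_1(1)=1/(1+e^{-1/\lambda})\ge3/4$. The loss $l_1=(1,0)$ then gives regret at least $3/4>\sqrt{(\log3)/2}$.

## 5 Related Work

The closest earlier work is the GrowingHedge algorithm of Mourtada and Maillard [7]. It builds on the specialists of Freund et al. [5] and the abstention device of Chernov and Vovk [6]. Definition 3.1, the completed losses $\tilde l_t$ and the zero initial regret all come from this line of work. The analysis in [7] treats exp-concave losses with a fixed rate, and suggests time-varying rates for bounded convex losses. The round step of our proof is the textbook use of Hoeffding's lemma [11, 12]. If $k$ is known in advance, these ingredients already give a short proof (Remark A.1), and we claim no novelty for that case.

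The algorithm of [1], however, does not take the final $k$ as input. For an unknown number of experts, existing proofs use a mixture over learning rates [8], the AdaNormalHedge potential [9], or a reduction to coin betting [10]. These methods adapt to more than we need, but their analyses are longer, and their worst-case constants are too large to give (1). Restarting whenever $\log k$ doubles also loses a constant factor. We borrow from [8] the idea of keeping a sum of terms $e^{\eta R-\eta^2c}$ bounded. Our contribution is the arrival step, in which a rising rate pays for the newcomer. We have not found this step or the resulting bound in the literature.

Other work retains the true past losses of late policies, and must then control how those policies arrive. Online Double Oracle [3] checks for a best response in every round and obtains regret $O(\sqrt{Tk\log k})$. Virtual Double Oracle [14] reconstructs each newcomer's historical weight and obtains $O(\sqrt{Tk})$ when the total insertion cost is linear in $k$. Gofer et al. [13] study experts that branch from existing ones. Finally, the passage from regret to equilibrium in Theorem 3.4 is classical [4]. The inequality in Proposition 3.5 is proved by condensing the argument of [1]; see also [15].

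## 6 Conclusions

Over many epochs, the regret bound of EPSRO is false as originally formulated. It holds, with $2k-1$ in place of $k(k+1)/2$, once regret is counted from each policy's arrival and is carried across epochs. One invariant proves this for all losses and arrival times. Like the analysis in [1], ours assumes exact loss vectors, so it does not account for sampling error or for the approximation error of neural best responses.

## References

[1] M. Zhou, J. Chen, Y. Wen, W. Zhang, Y. Yang, Y. Yu, J. Wang. Efficient policy space response oracles. arXiv:2202.00633, 2022.

[2] M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.

[3] L. C. Dinh et al. Online double oracle. *TMLR*, 2022. arXiv:2103.07780.

[4] Y. Freund, R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.

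[5] Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[6] A. Chernov, V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

[7] J. Mourtada, O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017. arXiv:1708.09811.

[8] A. Chernov, V. Vovk. Prediction with advice of unknown number of experts. *UAI*, 2010. arXiv:1006.0475.

[9] H. Luo, R. E. Schapire. Achieving all with no parameters: Adaptive NormalHedge. arXiv:1502.05934, 2015.

[10] K.-S. Jun, F. Orabona, S. Wright, R. Willett. Online learning for changing environments using coin betting. arXiv:1711.02545, 2017.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[12] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] E. Gofer, N. Cesa-Bianchi, C. Gentile, Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

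[14] R. Wang, F. Aristi Reina, K. Papadaki. Virtual double oracle: Faster convergence by leveraging strategies that were watching all along. *NeurIPS*, 2026. arXiv:2611.22806.

[15] S. McAleer et al. Anytime PSRO for two-player zero-sum games. arXiv:2201.07700, 2022.

## Appendix A: Proofs

### A.1 A Proof of Theorem 3.2

Treat simultaneous arrivals, including the initial ones, one at a time. When $t$ rounds have been played and $n$ policies are present, let $R_j$ be the current regrets and put

$$
\eta=\eta_n,\qquad c=\frac{T+t}{8},\qquad w_j=e^{\eta(R_j-\eta c)}.
$$

We show that at all times

$$
\sum_{j\le n}w_j\le1.\tag{4}
$$

Whenever (4) holds, we have $R_j\le\eta c$ for every $j$. For $n\ge2$ this is because $w_j\le1$ and $\eta>0$, and for $n=1$ it is because $R_1=0$. Initially $n=1$ and $w_1=1$, so (4) holds. Two kinds of event can follow.

*A round is played.* The learner plays $\sigma\propto w$. Let $r_j=\langle\sigma,l\rangle-l(j)$ and $f(x)=\log\sum_j\sigma(j)e^{xr_j}$. Each $w_j$ is multiplied by $e^{\eta r_j-\eta^2/8}$, so their sum is multiplied by $e^{f(\eta)-\eta^2/8}$.

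Now $f(0)=f'(0)=0$, and $f''(x)$ is the variance of $r_j$ under the distribution proportional to $\sigma(j)e^{xr_j}$. This variance is at most $1/4$, since the $r_j$ lie in an interval of length one. Hence $f(\eta)\le\eta^2/8$, and the sum does not increase.

*A policy arrives.* The rate rises to $\eta'=\eta_{n+1}$. Using $R_j\le\eta c$, $\eta'\ge(\eta'+\eta)/2$ and $c\ge T/8$, each old policy satisfies

$$
\eta'(R_j-\eta'c)=\eta'(R_j-\eta c)-\eta'(\eta'-\eta)c\le\eta(R_j-\eta c)-\frac{(\eta'^2-\eta^2)T}{16}.
$$

The last fraction equals $\frac12\log\frac{2n+1}{2n-1}$. The newcomer has weight $e^{-\eta'^2c}\le\frac1{2n+1}$. The new sum is therefore at most

$$
\sqrt{\frac{2n-1}{2n+1}}+\frac1{2n+1}=\frac{\sqrt{4n^2-1}+1}{2n+1}\le1.
$$

This proves (4). At the end, $n=k$ and $c=T/4$, so

$$
R_j\le\frac{\eta_kT}4=\sqrt{\frac T2\log(2k-1)}\qquad\text{for all }j.
$$

The theorem follows from (3) and $k(k+1)/2-(2k-1)=(k-1)(k-2)/2\ge0$. ∎

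**Remark A.1 (Known $k$).** If $k$ is given, keep $\eta=\sqrt{8\log k/T}$ fixed. Each of the $k$ policies then enters with weight at most $1/k$, so (4) follows from the round step alone. This is the classical specialist bound $\sqrt{(T/2)\log k}$.

**Remark A.2 (Unknown $T$).** The proof bounds $R_j$ at every time within the budget. Restarting with budgets $1,2,4,\dots$ and adding the bounds gives Theorem 3.2 for all $T$ at once, up to the factor $\sum_{i\ge0}2^{-i/2}=2+\sqrt2$.

### A.2 A Proof of Proposition 3.3

The minimizer $\sigma_1$ has full support, because the first term of (2) is Lipschitz and $-x\log x$ has infinite slope at zero. Moving a small mass $\delta$ from policy $i$ to policy $j$ increases (2) by at most

$$
\delta\left(1-\lambda\log\frac{\sigma_1(i)}{\sigma_1(j)}\right)+o(\delta).
$$

Minimality gives $\sigma_1(i)/\sigma_1(j)\le e^{1/\lambda}\le1+k/2$. Summing over $i$ yields

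$$
\frac1{\sigma_1(j)}\le1+(k-1)\left(1+\frac k2\right)=M.
$$

After $t$ rounds, the weights $\sigma_1(j)e^{\eta R_j-\eta^2t/8}$ are proportional to the next MWU iterate. Their sum starts at one and never increases, by the round step of Appendix A.1. Each is thus at most one at time $T$, and

$$
R_j\le\frac{\log M}\eta+\frac{\eta T}8=\sqrt{\frac T2\log M}.\qquad∎
$$

### A.3 A Proof of Theorem 3.4

Let $a=\frac1T\sum_tu(\pi_t,\sigma_t)$, and apply Theorem 3.2 to each player. A restricted policy is absent for at most $s$ rounds, and each such round adds at most one to the regret against its true losses. By bilinearity,

$$
\max_{\pi\in\Delta(\Pi)}u(\pi,\bar\sigma)-a\le\sqrt{\frac{\log(2N-1)}{2T}},\qquad
a-\min_{\sigma\in\Delta(\Pi^r)}u(\bar\pi,\sigma)\le\sqrt{\frac{\log(2k-1)}{2T}}+\frac sT.
$$

The maximum and the minimum therefore differ by at most $\epsilon_T$. Since $u(\bar\pi,\bar\sigma)$ lies between them, neither player gains more than $\epsilon_T$ by deviating. ∎

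### A.4 A Proof of Proposition 3.5

The value $v_e=\min_{\sigma\in\Delta(\Pi^{r,e})}\max_\pi u(\pi,\sigma)$ cannot increase when the restricted set grows. Hence

$$
u(\pi^e,\sigma^{e+1})\le\max_\pi u(\pi,\sigma^{e+1})=v_{e+1}\le v_e=u(\pi^e,\sigma^e).
$$

If $\sigma^{e+1}\in\Delta(\Pi^{r,e})$, the reverse inequality also holds, because $\sigma^e$ minimizes $u(\pi^e,\cdot)$ on that set. ∎

## Appendix B: Comparison of Regret Bounds

The table lists worst-case bounds on the total regret. Apart from the claim of [1], all refer to Definition 3.1. Here $B=\frac52+\frac32\log(1+T)$.

| Method | Regret bound | Needs final $k$ | Needs horizon |
|---|---|---|---|
| Specialist MWU (Remark A.1) | $\sqrt{(T/2)\log k}$ | Yes | Yes |
| AdaNormalHedge [9] | $\sqrt{3T(\log k+\log B+1)}$ | No | No |
| Claimed in [1] | $\sqrt{(T/2)\log[k(k+1)/2]}$ | No | Epoch lengths |
| **Theorem 3.2** | $\sqrt{(T/2)\log(2k-1)}$ | No | Yes |
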